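# On generic erasure correcting sets with a free choice of the parity check matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic $(r,s)$-erasure correcting set is a fixed list of linear combinations that turns every parity check matrix with $r$ rows into a system of checks for iterative decoding of $s$ erasures. Such a list has at least $2^{s-1}$ members. We ask how short it can be if the list stays fixed, but each code may be presented by a parity check matrix of our choice. We consider almost all binary linear codes of length $n\to\infty$ and fixed rate $R$, with $s=\lfloor\delta n\rfloor$ for a fixed $\delta>0$ below the Gilbert–Varshamov distance. We prove that $2^{(R-o(1))s}$ combinations are necessary, and that $2^{(R+\varepsilon)s}$ suffice when $\delta$ is small enough in terms of $R$ and $\varepsilon$. Thus, as $\delta\to0$, the optimal exponent tends to the rate of the code. The lower bound uses approximate duality, a consequence of the polynomial Freiman–Ruzsa theorem. For $\delta\ge10^4(1-R)^2$ the saving disappears: the minimum size has order $2^s$, and order $s2^s$ for decoding in one step.

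**Keywords:** Iterative decoding, generic erasure correcting set, stopping redundancy, approximate duality

## I. Introduction

An iterative decoder for the binary erasure channel repeatedly looks for a parity check that contains exactly one erased position. It gets stuck on a *stopping set*, a nonempty set of positions that no check meets exactly once [4]. Small stopping sets can be removed by adding redundant checks. The number of checks needed to remove all those below the minimum distance is the *stopping redundancy* of Schwartz and Vardy [13]. The corresponding numbers for other sizes are studied in [7], [14].

Hollmann and Tolhuizen [9], [10] looked for one rule that produces the redundant checks for all codes. Let $\mathbb F=\mathbb F_2$. A set $\mathcal A\subseteq\mathbb F^r$ is a *generic $(r,s)$-set* if, for every $r\times s$ matrix $M$ of rank $s$, some vector $aM$ with $a\in\mathcal A$ has weight one. For every parity check matrix $H$ with $r$ rows, the checks $\mathcal AH=\{aH:a\in\mathcal A\}$ then decode all correctable patterns of at most $s$ erasures. If the vectors $aM$ always include every nonzero vector of $\mathbb F^s$, then $\mathcal A$ is an *$(r,s)$-set*. The minimum sizes are denoted by $F(r,s)$ and $G_1(r,s)$.

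In the next theorem the lower bound is due to Ahlswede and Aydinian, and the upper bounds are simplified forms of those of Hollmann and Tolhuizen.

**Theorem 1** ([1], [9]). *For $1\le s\le r$,*
$$2^{s-1}+r-s\le F(r,s)\le r2^s,\qquad G_1(r,s)\le rs2^s. \tag{I.1}$$

So a generic rule costs $2^s$ checks, up to a polynomial factor. However, the rule must work for every parity check matrix of a code, whereas the designer of a decoder needs only one. A small instance of this freedom appears in [10, Sec. 6], where even weight codes are given an all-one first row. We study what the freedom is worth in general.

We use the following notation. Logarithms $\log$ are binary, $\mathcal H$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. A parity check matrix of an $[n,n-r]$ code has exactly $r$ rows. Its submatrix on a set $E$ of columns is $H_E$. The rank of a set $S$ of vectors is $\operatorname{rk}S$.

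Given $s$, we say that $\mathcal A$ *serves* a code if the code has a parity check matrix $H$ for which $\mathcal AH$ has no stopping set of size at most $s$. It *serves the code in one step* if $H$ can be chosen so that, whenever $x\in E$ and $|E|\le s$, some check of $\mathcal AH$ meets $E$ exactly in $x$. In that case all erased symbols can be computed in parallel.

*Problem.* Determine the minimum size $F^*(n,r,s)$ of a set that serves at least half of all $[n,n-r]$ codes, and the minimum size $G^*(n,r,s)$ of a set that does so in one step.

We call such sets *weakly generic*. Clearly $F^*\le G^*$. Unless stated otherwise, $R$ and $\delta$ are fixed, $n\to\infty$, and
$$0<R<1,\quad 0<\delta<\tfrac12,\quad \mathcal H(\delta)<1-R,\quad r=\lfloor(1-R)n\rfloor,\quad s=\lfloor\delta n\rfloor. \tag{I.2}$$
"Almost all codes" means a fraction $1-o(1)$ of the $[n,n-r]$ codes. The fraction one half in the problem is immaterial: our constructions serve almost all codes, and sets below our lower bounds serve almost none.

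Earlier bounds leave the exponent of $F^*$ open. Theorem 1 and the probabilistic bound of Han and Siegel [6] give about $2^s$ checks. The counting argument of [13, Thm. 5] gives a lower bound whose exponent per erasure tends to $-\log(1-p)$ as $\delta\to0$, where $p<1/2$ and $\mathcal H(p)=R$. For $R=1/2$ and small $\delta$, this leaves the range from about $2^{0.17s}$ to $2^s$.

The paper is organized as follows. Section II collects basic properties of weakly generic sets. Section III relates them to approximate duality. In Section IV we prove that
$$F^*(n,r,s)\ge2^{(R-o(1))s}$$
for all parameters (I.2), and that for $0<\gamma<1$ and large $n$,
$$G^*(n,r,s)\le rs\,2^{(R+\gamma(1-R))s}\qquad\text{if }\ \delta\log^2(e/\delta)\le2^{-13}\gamma^4(1-R)^2 .$$
Hence the exponent tends to $R$ as $\delta\to0$. In Section V we show that
$$F^*(n,r,s)=\Theta(2^s),\qquad G^*(n,r,s)=\Theta(s2^s)\qquad\text{if }\ \delta\ge10^4(1-R)^2,$$
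where the implied upper constants depend on $\delta$.

## II. Properties of weakly generic sets

A uniformly random matrix $H\in\mathbb F^{r\times n}$ has rank $r$ with probability $1-o(1)$. Given this, it defines a uniformly random $[n,n-r]$ code. The parity check matrices of that code are the matrices $QH$ with $Q$ invertible, and there are fewer than $2^{r^2}$ of them.

**Proposition 1.** *Fix $0<p<1/2$ with $\mathcal H(p)<R$. Almost all codes have minimum distance greater than $s$ and dual distance at least $pn$.*

*Proof.* The expected numbers of offending nonzero words are at most $2^{n\mathcal H(\delta)-r}$ and $2^{r+n\mathcal H(p)-n}$. Both tend to zero. ∎

The covering argument of [6] and [1, Sec. V] constructs checks for a single code. Averaging over $Q$ makes it work for all codes at once.

**Proposition 2.** *Let $1\le s\le r\le n$ be arbitrary integers and let $\Sigma=\sum_{j=1}^s\binom nj$. Some set of size at most $\frac{2^s}{s}\ln\Sigma+1$ serves every code of length at most $n$, codimension $r$ and minimum distance greater than $s$. Some set of size at most $2^s\ln(s\Sigma)+1$ serves all these codes in one step.*

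*Proof.* Let $\varepsilon_j(\mathcal A)$ be the fraction of $r\times j$ matrices $M$ of rank $j$ for which no $aM$ has weight one. If $\mathcal A$ consists of $N$ independent uniform vectors, then for $j\le s$,
$$\mathbb E\,\varepsilon_j(\mathcal A)=(1-j2^{-j})^N\le e^{-Ns2^{-s}}.$$
Hence for $N>\frac{2^s}{s}\ln\Sigma$ some $\mathcal A$ satisfies $\sum_{j\le s}\binom nj\varepsilon_j(\mathcal A)<1$.

Let $H$ be a parity check matrix of one of the codes, and let $Q$ be a uniform invertible matrix. For $|E|=j\le s$, the matrix $QH_E$ is uniform among the matrices of rank $j$. So the expected number of stopping sets of $\mathcal AQH$ of size at most $s$ is less than one.

For the second statement, count instead the matrices $M$ for which some unit vector is not of the form $aM$. Their expected fraction is at most $se^{-N2^{-s}}$. ∎

Under (I.2) we have $\Sigma\le2^{n\mathcal H(\delta)}$ and $\mathcal H(\delta)\ln2<\delta\ln(e/\delta)$. Therefore, for large $n$,
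$$F^*(n,r,s)\le2^s\ln(e/\delta),\qquad G^*(n,r,s)\le s2^s\ln(e/\delta). \tag{II.1}$$

## III. Relation to approximate duality

For a nonempty set $S\subseteq\mathbb F^r$ and a linear functional $\varphi$ on its span, define the *bias*
$$\beta_S(\varphi)=\frac1{|S|}\sum_{a\in S}(-1)^{\varphi(a)}.$$
We regard a column $h$ as the functional $a\mapsto ah$. A fraction $(1+\beta_S(h))/2$ of the checks coming from $S$ avoid the position of $h$. Thus an erasure at an unbiased column halves the number of checks that are still free of erasures. Our aim is to limit the number of biased columns that a choice of $H$ can create.

### A. A known result about biased pairs of sets

Approximate duality was introduced by Ben-Sasson and Ron-Zewi [3]. Ben-Sasson, Lovett and Ron-Zewi [2] derived the following statement from the polynomial Freiman–Ruzsa conjecture over $\mathbb F_2$. Gowers, Green, Manners and Tao [5] proved that conjecture, so the statement is unconditional.

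**Theorem 2** ([2], [5]). *There is an absolute constant $c>0$ such that the following holds for large $r$. If nonempty sets $S,B\subseteq\mathbb F^r$ satisfy*
$$\Bigl|\mathbb E_{a\in S,\,b\in B}(-1)^{(a,b)}\Bigr|\ge2^{-\sqrt r},$$
*then the inner product is constant on $S'\times B'$ for some $S'\subseteq S$ and $B'\subseteq B$ with $|S'|\ge\tau|S|$ and $|B'|\ge\tau|B|$, where $\tau=2^{-cr/\log r}$.*

### B. Spread sets

Fix constants $\gamma,\kappa\in(0,1)$ and put $\eta=\gamma^3\kappa/14$. Note that $\tau\to0$ and $\tau=2^{-o(n)}$. Call a nonempty set $S\subseteq\mathbb F^r$ *spread* if
$$\operatorname{rk}S'>\operatorname{rk}S-\eta n\qquad\text{for every }S'\subseteq S\text{ with }|S'|\ge\tau|S|.$$

**Lemma 1.** *For large $n$, if $S$ is spread, then at most $2^{2\eta n}$ functionals $\varphi$ on its span have $\beta_S(\varphi)\ge\gamma$.*

*Proof.* Let $B$ be the set of these functionals, which we may assume nonempty, and let $k=\operatorname{rk}S$. Identify the span of $S$ and its dual with $\mathbb F^k\subseteq\mathbb F^r$. Theorem 2 gives subsets $S'$ and $B'$.

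Fix $\varphi_0\in B'$. All functionals $\varphi+\varphi_0$ with $\varphi\in B'$ vanish on $S'$, so $\operatorname{rk}S'\le k-\log|B'|$. Since $S$ is spread, $|B'|<2^{\eta n}$. Hence $|B|<2^{\eta n}/\tau\le2^{2\eta n}$. ∎

By choosing $Q$ we can move $r$ independent columns to any prescribed basis. The next lemma says that, for a typical code, one cannot create many more biased columns than this.

**Lemma 2.** *Let $\mathcal A\subseteq\mathbb F^r$ be nonempty. Almost all codes have the following property, with an exceptional fraction that is $o(1)$ uniformly in $\mathcal A$. Let $H$ be any parity check matrix of the code. Let $S\subseteq\mathcal A$ be a spread set whose span $W$ satisfies*
$$\dim W\ge\kappa n,\qquad|\mathcal A\cap W|\le2^{2\eta n}|S|. \tag{III.1}$$
*Then the number of columns $h$ of $H$ with $\beta_S(h)>3\gamma$ is at most*
$$r+\log\frac{|\mathcal A|}{|S|}+\gamma n. \tag{III.2}$$

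*Proof.* Let $H_0$ be a uniform $r\times n$ matrix and put $m=\lceil4n/\gamma^2\rceil$. For $k\in[n]$, define a random *sample*, independent of $H_0$, in two stages. First choose $a_1,\dots,a_k$ independently and uniformly from $\mathcal A$. Then choose $b_1,\dots,b_m$ independently and uniformly from $\mathcal A\cap\operatorname{span}(a_1,\dots,a_k)$. The sample determines the set
$$B=\Bigl\{(\varphi(a_1),\dots,\varphi(a_k))^T:\ \frac1m\sum_{j=1}^m(-1)^{\varphi(b_j)}\ge2\gamma\Bigr\},$$
where $\varphi$ ranges over the functionals on the span of the $a_i$.

Call the sample *$z$-exceptional* if $|B|\le2^{2\eta n}$ and, for some $k\times r$ matrix $P$ of rank $k$, at least $z$ columns of $PH_0$ lie in $B$. For fixed $P$, these columns are independent and uniform in $\mathbb F^k$. So a fixed sample is $z$-exceptional with probability at most
$$2^{kr}\binom nz2^{(2\eta n-k)z}\le2^{k(r-z)+2\eta n^2+n}.$$
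By Markov's inequality, with probability at least $1-n^22^{-n}$ the matrix $H_0$ satisfies
$$\Pr_{\text{sample}}(z\text{-exceptional})\le2^{k(r-z)+2\eta n^2+2n}\qquad\text{for all }k,z\in[n]. \tag{III.3}$$

Fix such an $H_0$. Let $H=QH_0$, let $S$ be as in the statement, and put $k=\dim W$. Suppose that $z\ge1$ columns of $H$ have bias greater than $3\gamma$. We bound the left side of (III.3) from below.

Suppose $a_1,\dots,a_{i-1}$ are independent elements of $S$. If $i-1\le k-\eta n$, then at least half of $S$ lies outside their span, because $S$ is spread. Fewer than $\eta n$ values $i\le k$ remain, and for each of them at least one element of $S$ lies outside the span. Since $|\mathcal A|\le2^n$, the vectors $a_i$ form a basis of $W$ with probability at least
$$\Bigl(\frac{|S|}{2|\mathcal A|}\Bigr)^k2^{-\eta n^2}.$$

Given this, all $b_j$ lie in $S$ with probability at least $2^{-2\eta nm}$, by (III.1). Given that too, they are independent and uniform in $S$. By Hoeffding's inequality [8], the empirical bias of every functional on $W$ is then within $\gamma$ of its bias on $S$, except with probability at most $2^{k+1}e^{-m\gamma^2/2}\le1/2$.

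When all these events occur, Lemma 1 gives $|B|\le2^{2\eta n}$. Moreover, the matrix $P$ with rows $a_iQ$ has rank $k$, and at least $z$ columns of $PH_0$ lie in $B$. So the sample is $z$-exceptional. Comparing with (III.3), we obtain for large $n$
$$k\Bigl(z-r-\log\frac{|\mathcal A|}{|S|}\Bigr)\le3\eta n^2+2\eta nm+2n+k+1\le\frac{14\eta n^2}{\gamma^2}=\gamma\kappa n^2.$$
Since $k\ge\kappa n$, this is (III.2). ∎

## IV. Bounds for $F^*(n,r,s)$ and $G^*(n,r,s)$

We begin with the lower bound. It shows that a smaller set fails to recover even one symbol of a typical erasure pattern.

**Theorem 3.** *Assume (I.2). Fix $0<\varepsilon<R$ and let $\mathcal A\subseteq\mathbb F^r$ satisfy $|\mathcal A|\le2^{(R-\varepsilon)s}$. For almost all codes, and for every parity check matrix $H$ of such a code, all but an exponentially small fraction of the $s$-subsets of $[n]$ are stopping sets of $\mathcal AH$. The estimates are uniform in $\mathcal A$. In particular,*
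$$F^*(n,r,s)\ge2^{(R-o(1))s}. \tag{IV.1}$$

*Proof.* We may assume that $\mathcal A$ is nonempty and $0\notin\mathcal A$. Fix $p$ as in Proposition 1 and put
$$\gamma=\varepsilon/14,\qquad\kappa=p\varepsilon\delta/8,\qquad R'=R-\varepsilon/2 .$$
Let $\eta$ be as in Section III. Take a code satisfying the conclusions of Proposition 1 and Lemma 2, and any parity check matrix $H$ of it.

Draw $s-1$ positions uniformly without replacement. Let $\mathcal A_t$ be the set of $a\in\mathcal A$ for which $aH$ vanishes on the first $t$ of them. We shall prove that
$$\Pr(\mathcal A_{s-1}\ne\emptyset)\le2^{-\Omega(n)}. \tag{IV.2}$$
This suffices, since a check of weight one on an $s$-set vanishes on one of its $s$ subsets of size $s-1$.

*Step 1: a partition into spread pieces.* We maintain a partition of $\mathcal A_t$ into labelled pieces, starting from the single piece $\mathcal A$ with the empty label. The procedure is in the spirit of the spread approximations of Kupavskii and Zakharov [11].

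If a nonempty piece $S$ is not spread, choose by a fixed rule a subset $S'$ with
$$|S'|\ge\tau|S|,\qquad\operatorname{rk}S'\le\operatorname{rk}S-\eta n.$$
Remove $S'$ from $S$ and make it a new piece, a *child* of $S$. If it is the $j$-th child, its label is that of $S$ followed by $j$. Repeat until all nonempty pieces are spread. We do this at time $0$, and again after each draw, once the vectors outside $\mathcal A_t$ have been deleted. Pieces that become empty keep their labels.

Creating a child multiplies the size of the parent by at most $1-\tau$ and leaves the parent nonempty. So a piece has at most $n/\tau$ children during the whole process. The rank drops by at least $\eta n$ in each generation, so labels have length at most $1/\eta$. All labels therefore belong to a fixed set $\Lambda$ with
$$|\Lambda|\le(1+n/\tau)^{1/\eta}=2^{o(n)}.$$

For $\ell\in\Lambda$, let $S_t(\ell)$ be the piece at time $t$ whose label is the longest existing prefix of $\ell$. Then
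$$S_{t+1}(\ell)\subseteq S_t(\ell)\cap\mathcal A_{t+1}. \tag{IV.3}$$

*Step 2: large pieces shrink at rate about $R$.* Put $L_t=\log|\mathcal A|-R't$. Let $t_1$ be the largest integer $t\ge0$ with $L_t\ge\kappa n$, or $0$ if there is none. Then
$$t_1\le\frac{\log|\mathcal A|}{R'}\le(1-\varepsilon/2)s.$$
We claim that, except with probability $2^{-\Omega(n)}$,
$$|\mathcal A_t|\le2^{L_t+2\eta n}\qquad\text{for all }t\le t_1. \tag{IV.4}$$

For $t<t_1$, call draw $t+1$ *active* for $\ell$ if
$$|\mathcal A_t|\le2^{L_t+2\eta n}\qquad\text{and}\qquad|S_t(\ell)|\ge2^{L_t}.$$
In that case $S=S_t(\ell)$ is spread and has rank at least $L_t\ge\kappa n$. Also $\mathcal A\cap\operatorname{span}S\subseteq\mathcal A_t$, so (III.1) holds. By Lemma 2, at least
$$n-r-R't-\gamma n\ge R(n-t)-\gamma n$$
columns have bias at most $3\gamma$ on $S$. None of them has been drawn, since the drawn columns have bias $1$. As $t\le n/2$, the next column is one of them with conditional probability at least $R-2\gamma$. When this happens, (IV.3) gives
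$$|S_{t+1}(\ell)|\le\frac{1+3\gamma}{2}\,|S_t(\ell)|\le2^{-(1-5\gamma)}|S_t(\ell)|. \tag{IV.5}$$

Let $X_{t+1}(\ell)=1$ if the draw is inactive or the drawn column has bias at most $3\gamma$ on $S_t(\ell)$, and let $X_{t+1}(\ell)=0$ otherwise. For each $\ell$, these variables dominate independent Bernoulli variables of mean $R-2\gamma$. By Hoeffding's inequality, except with probability at most $|\Lambda|n^2e^{-\eta^2n/2}$,
$$\sum_{j=t'+1}^{t}X_j(\ell)\ge(R-2\gamma)(t-t')-\frac{\eta n}2\qquad\text{for all }\ell\text{ and }0\le t'\le t\le t_1. \tag{IV.6}$$

Assume (IV.6), and suppose that the inequality in (IV.4) first fails at time $t$. Since $|\Lambda|\le2^{\eta n}$, some label satisfies $|S_t(\ell)|>2^{L_t+\eta n}$. Let $t'$ be least such that $|S_j(\ell)|\ge2^{L_j}$ for all $t'\le j\le t$.

Either $t'=0$, or $|S_{t'-1}(\ell)|<2^{L_{t'-1}}$. In both cases $|S_{t'}(\ell)|\le2^{L_{t'}+1}$. All draws $t'+1,\dots,t$ are active for $\ell$. Since $(1-5\gamma)(R-2\gamma)\ge R'$, inequalities (IV.5) and (IV.6) give
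$$\log|S_t(\ell)|\le L_{t'}+1-R'(t-t')+\frac{\eta n}2=L_t+1+\frac{\eta n}2 .$$
This is a contradiction for large $n$, and (IV.4) follows.

*Step 3: the remaining checks.* By (IV.4),
$$|\mathcal A_{t_1}|\le2^{\kappa n+1+2\eta n}\le2^{2\kappa n}.$$
Each of the corresponding checks has at least $pn$ ones, all in undrawn positions. At least $\varepsilon s/2-1$ draws remain. The probability that some check survives them is at most
$$2^{2\kappa n}(1-p)^{\varepsilon s/2-1}\le2^{-2\kappa n+O(1)}.$$
This proves (IV.2). ∎

We turn to the upper bound. As in information set decoding [12], we use dual words that vanish on nearly $r$ prescribed positions. A bounded number of such sets of positions will handle all erasure patterns, and the required dual words will fit into one parity check matrix.

**Theorem 4.** *Assume (I.2). Fix $0<\gamma<1$ and suppose that*
$$\delta\log^2(e/\delta)\le2^{-13}\gamma^4(1-R)^2. \tag{IV.7}$$
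*Then some set of size at most $rs\,2^{(R+\gamma(1-R))s}$ serves almost all codes in one step.*

*Proof.* Write $\rho=1-R$, $\alpha=\gamma/4$ and $\lambda=\log(e/\delta)$. Then $\lambda>1$ and $\binom ns\le2^{\lambda(s+1)}$. Put
$$m=\Bigl\lceil\frac{2\lambda}{\alpha^3}\Bigr\rceil,\qquad t=\Bigl\lceil\frac m{(1-2\alpha)\rho}\Bigr\rceil,\qquad k=\lceil3\lambda s\rceil,\qquad s'=\lfloor(R+\gamma\rho)s\rfloor .$$
The numbers $m$ and $t$ are constants. Their ratio $q=m/t$ satisfies
$$(1-\alpha^3)(1-2\alpha)\rho\le q\le(1-2\alpha)\rho.$$
Moreover $t\le9\lambda/(\alpha^3\rho)$, and (IV.7) says that $\delta\lambda^2\le\alpha^4\rho^2/32$. Hence, for large $n$,
$$tk\le0.9\,\alpha r. \tag{IV.8}$$

*Step 1: the sets of positions.* We claim that there are sets $Z_1,\dots,Z_t\subseteq[n]$, each of size at most $(1-\alpha)r$, with the following property.

(P) For every $s$-set $E$ and every $x\in E$, some $i$ satisfies $x\notin Z_i$ and $|E\setminus Z_i|\le s'$.

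For each $x\in[n]$, independently choose a uniform $m$-subset $I_x\subseteq[t]$, and let $Z_i=\{x:i\in I_x\}$. Since $\mathbb E|Z_i|=qn$, the size bounds hold with probability $1-o(1)$.

Fix $x\in E$ and condition on $I_x$. The sum
$$X=\sum_{i\notin I_x}|E\cap Z_i|=\sum_{y\in E\setminus\{x\}}|I_y\setminus I_x|$$
has mean $\mu=(s-1)(t-m)q\ge2\alpha m(s-1)$. It is a sum of independent hypergeometric variables, so the Chernoff bound applies [8]:
$$\Pr\bigl(X\le(1-\alpha)\mu\bigr)\le e^{-\alpha^2\mu/2}\le e^{-2\lambda(s-1)}.$$
A union bound shows that, with probability $1-o(1)$, none of the $s\binom ns$ pairs $(E,x)$ has $X\le(1-\alpha)\mu$. Then for each pair some $i\notin I_x$ satisfies
$$|E\cap Z_i|\ge(1-\alpha)q(s-1)\ge(1-\gamma)\rho s.$$
This proves the claim. Fix such sets $Z_i$.

*Step 2: the set $\mathcal A$.* Take $t$ disjoint blocks of $k$ coordinates of $\mathbb F^r$. In each block place a $(k,s')$-set of minimum size, with zeros outside the block. Let $\mathcal A$ be the union. By Theorem 1,
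$$|\mathcal A|\le tks'2^{s'}\le rs2^{s'}.$$

*Step 3: the parity check matrix.* For almost all codes, the columns indexed by $Z_i\cup E$ are independent for every $i$ and every $s$-set $E$. Indeed, the probability of a failure is at most $t\binom ns2^{s-\alpha r}$, which is $o(1)$ because $\alpha r\ge k\ge3\lambda s$.

Fix such a code, and let $D_i$ be the space of dual words vanishing on $Z_i$. Then $\dim D_i\ge\alpha r$, and $D_i$ projects onto $\mathbb F^{E\setminus Z_i}$ for every $s$-set $E$.

Choose $k$ words independently and uniformly from each $D_i$. By (IV.8), the $tk$ words are linearly dependent with probability at most $2^{tk-\alpha r}=o(1)$. For given $i$ and $E$, the restrictions of the words from $D_i$ fail to span $\mathbb F^{E\setminus Z_i}$ with probability at most $2^{s-k}$. Since $t\binom ns2^{s-k}=o(1)$, some choice avoids all these failures. Use the words from $D_i$ as the rows of block $i$, and complete them to a parity check matrix $H$.

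Now let $x\in E$. By enlarging $E$ we may assume $|E|=s$. Choose $i$ by (P). Block $i$ of $H$ vanishes on $Z_i$ and has full column rank on $E\setminus Z_i$, a set of at most $s'$ positions containing $x$. The $(k,s')$-set in that block therefore produces a check meeting $E$ exactly in $x$. ∎

Theorems 3 and 4 give our main result.

**Corollary 1.** *For every $R\in(0,1)$ and $\varepsilon>0$ there is a $\delta_0>0$ such that, for every fixed $0<\delta\le\delta_0$ and all large $n$, with $r$ and $s$ as in (I.2),*
$$2^{(R-\varepsilon)s}\le F^*(n,r,s)\le G^*(n,r,s)\le2^{(R+\varepsilon)s}.$$

For example, at rate $1/2$ and small $\delta$, choosing the parity check matrix reduces the number of checks to about the square root of $F(r,s)$, and no further.

## V. Bounds for codes of high rate

Condition (IV.7) asks that $\delta$ be small compared with $(1-R)^2$. Up to the logarithmic factor and the constant, such a condition is necessary for any exponential saving.

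**Theorem 5.** *Assume (I.2) and $\delta\ge10^4(1-R)^2$. Then for large $n$,*
$$2^{s-7}<F^*(n,r,s)\le2^s\ln(e/\delta),\qquad s2^{s-7}<G^*(n,r,s)\le s2^s\ln(e/\delta).$$

*Proof.* The upper bounds are (II.1). We prove the lower bounds together.

- In *Case F* we have $|\mathcal A|\le2^{s-7}$, and we put $\theta=(s-1)/(s+1)$.
- In *Case G* we have $|\mathcal A|\le s2^{s-7}$, decoding is in one step, and we put $\theta=1$.

We may assume $0\notin\mathcal A$. Since $2\delta\le\mathcal H(\delta)<1-R$, both $1-R$ and $\delta$ are less than $5\cdot10^{-5}$.

Let $H$ be uniform, with columns $h_1,\dots,h_n$. Call $H$ *balanced* if
$$\sum_{i\le j}(-1)^{zh_i}\le\frac n{100}\qquad\text{for all }z\ne0\text{ and }j\le n/2 .$$
This property is invariant under $H\mapsto QH$. It fails with probability at most $n2^re^{-n/10^4}=o(1)$. We shall show that
$$\Pr(H\text{ is balanced and }\mathcal AH\text{ decodes as required})\le2^{n-sn/400}+2^{-sn/8}. \tag{V.1}$$
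Each $QH$ is uniform and $r^2\le\delta n^2/10^4$. A union bound over $Q$ therefore shows that $\mathcal A$ serves almost no code in the required sense.

*Step 1: batches of columns.* Let $b=\lfloor0.48\,n/s\rfloor$, so that $b\ge0.47\,n/s$. Scan the first $\lfloor n/2\rfloor$ columns in order, filling $s-1$ batches of $b$ columns each. Write $\beta_j(z)$ for the average of $(-1)^{zh}$ over batch $j$, and put
$$w_t(a)=\prod_{j\le t}\bigl(1+\theta\beta_j(a)\bigr)\qquad(a\in\mathcal A).$$
While filling batch $t+1$, skip a column $h$ if
$$\sum_{a\in\mathcal A}w_t(a)(-1)^{ah}>2^{s/8}\|w_t\|_2 .$$
By orthogonality of characters, the left side has second moment $\|w_t\|_2^2$. So each column is skipped with conditional probability at most $2^{-s/4}$. The probability of at least $n/100$ skips is at most $2^{n-sn/400}$.

Now fix the first $\lfloor n/2\rfloor$ columns so that $H$ is balanced and there are fewer than $n/100$ skips. All batches are then filled, and
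$$\sum_{j\le t}\beta_j(z)\le\frac{2n}{100\,b}\le\frac s{23}\qquad(z\ne0,\ t\le s-1). \tag{V.2}$$
Thus $0\le w_t(a)\le e^{s/23}$. By the skipping rule, for large $n$,
$$\|w_{t+1}\|_1-\|w_t\|_1\le2^{s/8}|\mathcal A|^{1/2}e^{s/23}\le2^{0.7s}.$$
Consequently $\|w_t\|_1\le|\mathcal A|+s2^{0.7s}$ for all $t\le s-1$.

*Step 2: flats of forbidden columns.* In Case F, form $E$ by choosing one position uniformly and independently from each batch. Put
$$T_E=\{a\in\mathcal A:\operatorname{wt}(aH_E)\le1\},\qquad u_E=\sum_{i\in E}h_i .$$
For $x\in\{0,1\}$ we have $s^{-x}=\frac{s+1}{2s}(1+\theta(-1)^x)$. Hence
$$\mathbb E|T_E|\le s\sum_{a\in\mathcal A}\mathbb E\,s^{-\operatorname{wt}(aH_E)}=s\Bigl(\frac{s+1}{2s}\Bigr)^{s-1}\|w_{s-1}\|_1\le\frac s{20}.$$

In Case G, form $E$ from the first $s-2$ batches only. Put $T_E=\{a\in\mathcal A:aH_E=0\}$, and let $u_E$ be a fixed column of the last batch. Then
$$\mathbb E|T_E|=2^{2-s}\|w_{s-2}\|_1\le\frac s{20}.$$

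In both cases let $V_E$ be the span of $T_E$. Suppose that a column $h$ from the second half of $H$ lies in the flat $u_E+V_E^\perp$.

- In Case F, adding the position of $h$ to $E$ gives a stopping set of size $s$. The checks from $T_E$ have even weight on it, and all other checks have weight at least two.
- In Case G, a check that avoids $E$ and contains the position of $u_E$ also contains that of $h$. So these $s$ positions cannot all be decoded in one step.

*Step 3: the flats cover almost everything.* Condition $E$ on the event $|T_E|\le s/10$, which has probability at least $1/2$. Then $|V_E|\le2^{s/10}$, and every $z\in V_E$ satisfies $\operatorname{wt}(zH_E)\le s/10$.

Fix $z\ne0$. Before the conditioning, $\operatorname{wt}(zH_E)$ is a sum of independent bits, with mean at least $0.47s$ by (V.2). Hoeffding's inequality therefore gives, after the conditioning,
$$\Pr(z\in V_E)\le2e^{-2(0.37)^2s}\le2\cdot2^{-0.39s}.$$

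Define
$$f(h)=\mathbb E_E\bigl[\,|V_E|\cdot\mathbf 1(h\in u_E+V_E^\perp)\bigr].$$
For uniform $h$ we have $\mathbb Ef(h)=1$. Two of the flats intersect in at most a fraction $1/|V_E+V_{E'}|$ of the space. So, for independent copies $E$ and $E'$,
$$\mathbb Ef(h)^2\le\mathbb E|V_E\cap V_{E'}|\le1+2^{s/10}\cdot2\cdot2^{-0.39s}\le1+2^{-s/4}.$$
By Chebyshev's inequality, a uniform column avoids all the flats with probability at most $2^{-s/4}$. The second half of $H$ has at least $n/2$ independent columns, and they all avoid the flats with probability at most $2^{-sn/8}$. This proves (V.1). ∎

Theorem 5 also gives the order of magnitude when the set must serve all codes of a given codimension and distance, whatever their length.

**Corollary 2.** *Fix an integer $x\ge25$, let $s$ be large and put $r=xs$. The smallest set that serves every code of codimension $r$ and minimum distance greater than $s$ has size between $2^{s-7}$ and $3x2^s$.*

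*Proof.* For the lower bound take $n=10^4x^2s$, $\delta=s/n$ and $R=1-r/n$. Then $\delta=10^4(1-R)^2$ and
$$\mathcal H(\delta)\le\delta\log(10^4ex^2)<x\delta=1-R.$$
So Proposition 1 and Theorem 5 apply.

For the upper bound, let $n$ be the greatest length of such a code. The Hamming bound gives $\sum_{j\le s/2}\binom nj\le2^r$. Every set of at most $s$ positions is a union of three sets of at most $\lfloor s/2\rfloor$ positions. Hence Proposition 2 applies with $\Sigma\le2^{3r}$. ∎

*Remark.* We have not determined the exact exponent for a fixed $\delta<10^4(1-R)^2$. It is at least $R$ and tends to $R$ as $\delta\to0$. Nor do we treat $s=o(n)$. The loss in Theorem 2 prevents the proof of Theorem 3 from reaching $s=O(n/\log n)$.

## References

[1] R. Ahlswede and H. Aydinian, "On generic erasure correcting sets and related problems," *IEEE Trans. Inform. Theory*, vol. 58, 2012; arXiv:1108.1161.

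[2] E. Ben-Sasson, S. Lovett, and N. Ron-Zewi, "An additive combinatorics approach relating rank to communication complexity," *J. ACM*, vol. 61, no. 4, 2014.

[3] E. Ben-Sasson and N. Ron-Zewi, "From affine to two-source extractors via approximate duality," *SIAM J. Comput.*, vol. 44, 2015.

[4] C. Di, D. Proietti, I. E. Telatar, T. J. Richardson, and R. L. Urbanke, "Finite-length analysis of low-density parity-check codes on the binary erasure channel," *IEEE Trans. Inform. Theory*, vol. 48, 2002.

[5] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025.

[6] J. Han and P. H. Siegel, "Improved upper bounds on stopping redundancy," *IEEE Trans. Inform. Theory*, vol. 53, 2007; arXiv:cs/0511056.

[7] T. Hehn, O. Milenkovic, S. Laendner, and J. B. Huber, "Permutation decoding and the stopping redundancy hierarchy of cyclic and extended cyclic codes," *IEEE Trans. Inform. Theory*, vol. 54, 2008; arXiv:0708.0905.

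[8] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[9] H. D. L. Hollmann and L. M. G. M. Tolhuizen, "Generic erasure correcting sets: bounds and constructions," *J. Combin. Theory Ser. A*, vol. 113, 2006.

[10] H. D. L. Hollmann and L. M. G. M. Tolhuizen, "On parity check collections for iterative erasure decoding that correct all correctable erasure patterns of a given size," *IEEE Trans. Inform. Theory*, vol. 53, 2007; arXiv:cs/0507068.

[11] A. Kupavskii and D. Zakharov, "Spread approximations for forbidden intersections problems," *Adv. Math.*, vol. 445, 2024.

[12] E. Prange, "The use of information sets in decoding cyclic codes," *IRE Trans. Inform. Theory*, vol. 8, 1962.

[13] M. Schwartz and A. Vardy, "On the stopping distance and the stopping redundancy of codes," *IEEE Trans. Inform. Theory*, vol. 52, 2006; arXiv:cs/0503058.

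[14] Y. Yakimenka, V. Skachek, I. E. Bocharova, and B. D. Kudryashov, "Stopping redundancy hierarchy beyond the minimum distance," *IEEE Trans. Inform. Theory*, vol. 65, 2019; arXiv:1804.06770.
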